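# The Last Useful Outcome: Sharp Saturation Thresholds for Unbiased Estimation on Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When an experiment on a bounded-degeneracy network measures $B$ of its $n$ outcomes, its minimax risk is known up to constants. It is the full-measurement risk times $1+B_\star/B$, where $B_\star$ is the full-measurement precision. We show that this formula hides a plateau when second moments are bounded and the maximum degree $\Delta$ grows. For linear design-unbiased estimation of the Direct effect, we determine the risk within a factor $1+o(1)$ at every budget and on every such network. After rescaling, all networks have the same explicit risk curve. It equals $4/B$ up to $\sqrt{27/2}\,B_\star$ and is flat from $\frac92B_\star$ on. If any two units share $o(\Delta)$ neighbors, as in forests, the curve is optimal among all unbiased estimators. If also the largest degree exceeds the second by a constant factor, the plateau is exact: for large $\Delta$, about $\frac{\sqrt3}{2}n/\sqrt\Delta$ outcomes give the same unbiased minimax value as all $n$, and we compute that value. For the Global effect on networks close to star forests with $\Delta=o(n)$, the unbiased risk is asymptotic to $4\max\{1/B,\Delta/n\}$. An example shows that the Direct plateau can fail under every finite moment above the second.

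## 1 Introduction

Suppose that a health agency offers screening vouchers in a contact network and can interview only $B$ members afterward. Most members have few contacts, but some have thousands. Treating one of these hubs makes all of its contacts useless for estimating the Direct effect. Precision is therefore limited both by the interview budget and by the hubs.

Anonymous (2026) quantified the two limits on networks of degeneracy at most $k$. With outcomes normalized to unit scale, the minimax risk satisfies $R(B)\asymp_k B^{-1}+R(n)$, so a budget of order $B_\star=1/R(n)$ comes within a constant factor of full measurement. Read literally, the sum says that coming within one percent takes about $100B_\star$ interviews, and that every further interview helps. Bounds up to constants cannot test this reading. We ask:

> *Is there a budget far below $n$ beyond which outcomes have no minimax value, and if so, where is it?*

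For linear unbiased estimation of the Direct effect under second moments, with $k$ fixed and maximum degree tending to infinity, we prove

$$
R_{\rm lin}(B)\sim\frac{\sigma}{n}F\Big(\frac{B\sigma}{n}\Big),\qquad
F(b)=\begin{cases}4/b,& b\le 1/\sqrt2,\\[2pt] 16b^3/(4b^2-1),&1/\sqrt2\le b\le\sqrt3/2,\\[2pt] 3\sqrt3,& b\ge\sqrt3/2.\end{cases}\tag{1}
$$

The network enters through one number $\sigma$, which is asymptotic to $\sqrt\Delta$ on forests. In the first regime interference costs nothing to first order. In the third, the budget costs nothing.

The two costs do not add because different outcome tables are responsible for them. Interference is costly along a few directions determined by the hubs, whereas sampling error spreads over all directions. A sample can be calibrated so that its sampling error nearly vanishes along the relevant neighborhood totals.

**Contributions.** We make three contributions.

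1. **A universal frontier.** We prove matching lower and upper bounds for (1). On networks with small neighborhood overlap, the lower bound covers all unbiased estimators. With many hubs and a growing budget, it covers biased estimators too.
2. **Exact saturation.** On networks with small overlap and one dominant hub of large degree, we find the exact unbiased minimax value and the asymptotically smallest budget that attains it.
3. **The reach of the phenomenon.** We obtain the sharp Global frontier near star forests, and show that the Direct plateau can fail under higher moments.

Section 3 fixes the model, Section 4 states the frontiers, and Section 5 describes the design. Appendix A contains all proofs.

## 2 Literature Review

Conflict graphs and priority-based designs were introduced by Kandiros et al. (2024). Kandiros et al. (2026) bound the minimax risk under full measurement, and Karwa & Airoldi (2026) study rates and the price of unbiasedness for general exposure mappings. The closest work is Anonymous (2026), whose budgeted model we adopt. That paper proves the additive rate, treats $B_\star$ as a constant-factor transition only, and characterizes when one measurement is exactly as good as $n$. Without interference, sharp constants are known for bounded outcomes (Karwa & Airoldi, 2026; Sudijono et al., 2026), including when the experimental units are subsampled. We obtain sharp constants when interference and the budget both matter.

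Our design draws on a second literature. Adjusting sampling weights to reproduce known totals is calibration (Deville & Särndal, 1992), and Harshaw et al. (2024) control the covariance of a design direction by direction. Here the totals to be reproduced come from the network. The parameter $\sigma$ optimizes over unconstrained matrix entries, in the manner of Lovász (1979), and our coupling of the two arms is a $2\times2$ case of the completion of Parrott (1978). The lower bounds refine the random-sign arguments of Anonymous (2026) and Karwa & Airoldi (2026), and use Gaussian priors as in Pinsker (1980).

## 3 Problem Setup

Let $G$ be a known graph on $n$ units with adjacency matrix $A_G$, maximum degree $\Delta$, and degeneracy at most $k$. Write $N_i$ for the neighbors of $i$. Each outcome depends on the treatments of the unit and its neighbors.

**Targets and conflicts.** Unit $i$ has two *targets*, $(i,0)$ and $(i,1)$. The first is its outcome when it and its neighbors are untreated. For the Direct effect, the second is its outcome when only $i$ among them is treated. For the Global effect, it is the outcome when all of them are treated. Targets *conflict* if no assignment reveals both:

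- Direct: $(i,0)$ conflicts with $(i,1)$. For each edge $ij$, $(i,a)$ conflicts with $(j,b)$ unless $a=b=0$.
- Global: $(i,0)$ conflicts with $(j,1)$ whenever $\operatorname{dist}(i,j)\le2$.

After changing the sign of the control outcomes, the table is $x=(x_0,x_1)\in\mathbb R^{2n}$ and the effect is $\tau=\mathbf 1^\top x/n$. Except in Proposition 1, the outcome class is
$$K=\{x:\|x_0\|_2^2\le n,\ \|x_1\|_2^2\le n\}.$$
An outcome scale $M$ multiplies every risk by $M^2$.

**Risks.** A procedure draws a conflict-free set $S$ of at most $B$ targets and reports $T_S(x_S)$. This is minimax-equivalent to physically measuring $B$ units (Anonymous, 2026, Proposition 1). Let
$$R(B)\le R_0(B)\le R_{\rm lin}(B)$$
be the minimax mean squared errors on $K$ over all procedures, unbiased procedures, and linear unbiased procedures. The last class contains Horvitz–Thompson estimators and, applied to residuals, generalized-difference estimators.

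**Weight vectors.** A *weight vector* is a random $W\in\mathbb R^{2n}$ with conflict-free support and $\mathbb EW=\mathbf 1$. It has *budget* $B$ if its support never exceeds $B$ targets. Write $D(\lambda_0,\lambda_1)$ for the diagonal matrix equal to $\lambda_a$ on arm $a$. Averaging $W^\top x/n$ given the support shows that, for $W$ of budget $B$,
$$\operatorname{Cov}(W)\preceq D(\lambda_0,\lambda_1)\quad\Longrightarrow\quad R_{\rm lin}(B)\le(\lambda_0+\lambda_1)/n.\tag{2}$$

**The network parameter.** Orient $G$ so that each unit has at most $k$ parents. Put $P_{hv}=1$ if $h$ is a parent of $v$, and $P_{hv}=0$ otherwise. A *completion* is a real $n\times n$ matrix $X$ with $X_{hv}=1$ whenever $P_{hv}=1$. Let $\sigma$ be the least operator norm of a completion. Some row of $P$ has at least $\Delta-k$ ones, and both $P$ and $A_G$ are completions, so
$$\sqrt{\Delta-k}\le\sigma\le\min\{\sqrt{k\Delta},\|A_G\|\}.\tag{3}$$

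All limits are along sequences of networks with **$k$ fixed and $\Delta\to\infty$**. The budget is any sequence with $1\le B\le n$, and $\sim$ means that the ratio tends to one. The networks have *small overlap* if any two distinct units have at most $\eta\Delta$ common neighbors, where $\eta\to0$. Forests have small overlap.

## 4 Sharp Risk and Outcome Measurement

We first find the frontier for linear estimators. We then ask whether other estimators can beat it, whether its plateau is exact, and how far it extends.

### 4.1 The Direct frontier

**Theorem 1 (Universal frontier).** *For the Direct effect, $R_{\rm lin}(B)\sim(\sigma/n)F(B\sigma/n)$, with $F$ as in (1).*

**Measurement scale.** Put $B_\star=1/R_{\rm lin}(n)\sim n/(3\sqrt3\,\sigma)$. Then
$$\frac{R_{\rm lin}(B)}{R_{\rm lin}(n)}\sim\frac1{3\sqrt3}F\Big(\frac{B}{3\sqrt3\,B_\star}\Big).$$
This function of $B/B_\star$ depends on neither the network nor $k$. Its transitions are at $\sqrt{27/2}\approx3.67$ and at $9/2$. Between them, the ratio of control to treated measurements in our design rises from one to two.

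**Theorem 2 (Arbitrary estimators).** *Suppose that $\sigma\sim\sqrt\Delta$, which holds under small overlap. For the Direct effect,*
$$R_0(B)\sim\frac{\sqrt\Delta}{n}F\Big(\frac{B\sqrt\Delta}{n}\Big).$$
*The same holds for $R(B)$ if, in addition, $B\to\infty$ and there are $m$ units of degree at least $(1-o(1))\Delta$, where $m/\sqrt\Delta\to\infty$.*

By (3), the first hypothesis also holds whenever $\|A_G\|\sim\sqrt\Delta$. Complete trees of growing arity and depth at least two satisfy both network hypotheses.

### 4.2 Exact saturation

An asymptotically flat curve could still decrease at every budget. With a dominant hub it becomes exactly constant.

**Theorem 3 (Exact saturation).** *Fix $\varepsilon\in(0,1)$. Suppose that the networks have small overlap and that all units but one have degree at most $(1-\varepsilon)\Delta$. For the Direct effect, far enough along the sequence, every $B\ge(1+\varepsilon)\frac{\sqrt3}{2}n/\sqrt\Delta$ satisfies*
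$$R_0(B)=R_{\rm lin}(B)=\frac4n\max_{0\le s\le1}s\Big\{\sqrt{\Delta+1}+\sqrt{\Delta(1-s^2)}\Big\}.\tag{4}$$
*Moreover, $\min\{B:R_0(B)=R_0(n)\}\sim\frac{\sqrt3}{2}n/\sqrt\Delta$.*

On a star, about $\sqrt{3n}/2$ outcomes are thus exactly as good as $n$. On a tree with a dominant hub of degree $\Theta(\sqrt n)$, the number is $\Theta(n^{3/4})$.

### 4.3 Global effects and higher moments

Call the networks *star-like* if deleting the edges of some star forest leaves maximum degree $o(\Delta)$. For the Global effect on these networks, the two transitions merge into a corner.

**Theorem 4 (Global effect).** *For star-like networks with $\Delta=o(n)$,*
$$R_0(B)\sim R_{\rm lin}(B)\sim4\max\{1/B,\ \Delta/n\}.$$
*The same holds for $R(B)$ if $B\to\infty$ and there are $m\to\infty$ units of degree at least $(1-o(1))\Delta$.*

The last result shows that the Direct plateau depends on the moment class.

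**Proposition 1 (Higher moments).** *Fix $2<q<\infty$ and replace $K$ by $\{x:\|x_a\|_q^q\le n,\ a=0,1\}$. Let $G$ be a star with $\lfloor n/2\rfloor$ leaves together with isolated units. For the Direct effect, every fixed $A>0$, and all budgets $B\le A/R_0(n)$,*
$$\liminf R_0(B)/R_0(n)>1.$$

## 5 Calibrated Sampling and Estimation

We now describe the weights that attain (1). Orient the Direct conflicts as follows. A target $(h,b)$ is a parent of a conflicting target $(v,a)$ if $P_{hv}=1$, or if $h=v$ and $b=1$. The parent set $\operatorname{pa}(\alpha)$ of a target $\alpha$ has at most $2k+1$ elements, and each target has at most $2\Delta+1$ children.

Propose targets independently, with indicators $\xi_\alpha$, probabilities $p_\alpha$, and odds $o_\alpha=p_\alpha/(1-p_\alpha)$. Put $z_\alpha=(\xi_\alpha-p_\alpha)/\sqrt{p_\alpha(1-p_\alpha)}$. Let $L$ be any matrix with
$$L_{\alpha\alpha}=o_\alpha^{-1/2},\qquad L_{\beta\alpha}=-o_\beta^{1/2}\quad(\beta\in\operatorname{pa}(\alpha)),\tag{5}$$
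and define
$$W_\alpha=\frac{\xi_\alpha}{p_\alpha}\prod_{\beta\in\operatorname{pa}(\alpha)}\frac{1-\xi_\beta}{1-p_\beta}\cdot\Big(1+\sum_{\beta\notin\operatorname{pa}(\alpha)\cup\{\alpha\}}L_{\beta\alpha}z_\beta\Big).\tag{6}$$
The factors are independent with mean one, and a child is never retained together with a parent. So $W$ is a weight vector. The last factor calibrates the usual priority design. We choose the free entries of $L$ from a completion, and propose high-degree units at twice the ordinary odds.

**Proposition 2 (Attainment).** *Let a network on $n\ge\Delta$ units have maximum degree at most $\Delta$, and let $Y$ be a completion whose columns have norm $O(1)$. Let $u_0,u_1\asymp\Delta^{-1/2}$ and $u=u_0+u_1$. Suppose that $4\|Y\|^2u_1u\le1$ and $B\ge(1+\varepsilon)nu$ for a fixed $\varepsilon>0$. Then there is a Direct weight vector of budget $B$ with*
$$\operatorname{Cov}(W)\preceq(1+o(1))D(1/u_0,1/u_1).$$
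*Given a unit vector $\psi\in\mathbb R^n$ with $\|\psi\|_\infty^2=O(1/\Delta)$ and $\|Y\psi\|=o(\sqrt\Delta)$, we can also ensure $\operatorname{Var}(\sum_v\psi_vW_{v,a})=o(\sqrt\Delta)$ for both arms $a$.*

## 6 Discussion and Conclusion

For the networks and estimator classes above, the scale $B_\star$ marks a true plateau under second moments, with an explicit starting point. Three cases remain open. Theorem 1 does not give the sharp constant for nonlinear estimators when hubs share a constant fraction of their neighbors. Theorem 2 does not cover biased estimators when there are few enough hubs to omit. Theorem 4 does not cover all sparse networks.

## A Proofs of the Main Results

**Notation.** The entrywise product is $\circ$. Implicit constants may depend on $k$ and on a fixed $\varepsilon$. By Cauchy–Schwarz in each row, a matrix $E$ with at most $\kappa$ nonzero entries per column satisfies
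$$\|E\|^2\le\kappa\max_h\sum_vE_{hv}^2.\tag{A.1}$$

### A.1 Budget reduction

**Lemma A.1.** *Let $W$ be a weight vector with support size $N$. For every $B\ge1$ there is a weight vector $W'$ of budget $B$ with*
$$\operatorname{Cov}(W')\preceq\operatorname{Cov}(W)+B^{-1}\operatorname{diag}\big(\mathbb E[\mathbf 1\{N>B\}(N-B+1)W_\alpha^2]\big).$$
*In particular, if $W$ has budget $B'\ge B$ and $\operatorname{Cov}(W)\preceq D(\lambda_0,\lambda_1)$, then*
$$R_{\rm lin}(B)\le\frac{B'+1}{B}\cdot\frac{\lambda_0+\lambda_1+2}{n}.\tag{A.2}$$

*Proof.* When $N>B$, keep a uniform $B$-subset of the support and multiply its weights by $N/B$. The conditional mean is $W$. The conditional variance of $x^\top W'$ is at most $\frac{N(N-B)}{B(N-1)}\sum_\alpha W_\alpha^2x_\alpha^2$, and $N(N-B)/(N-1)\le N-B+1$. For (A.2), use $\mathbb EW_{v,a}^2\le\lambda_a+1$ and (2). □

### A.2 Completions with short columns

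**Lemma A.2.** *(a) For each fixed $\varepsilon>0$, some completion has norm at most $\sigma+\varepsilon\sqrt\Delta$ and columns of norm $O(1)$.*

*(b) Suppose that a network has maximum degree $d\le\Delta$ and that any two units share at most $\eta\Delta$ neighbors, where $\eta\to0$. Then some completion $Y$ has columns of norm $O(1)$ and satisfies $\|Y\|\le\sqrt d+o(\sqrt\Delta)$. It also satisfies $\|Y\psi\|\le\|P\psi\|+o(\sqrt\Delta)$ for all unit vectors $\psi$.*

*Proof.* (a) The completions obeying the norm bound form a compact convex set. By the minimax theorem, it suffices to find, for each positive probability vector $\omega$, a member $Y$ with $\sum_v\omega_v\|Ye_v\|^2\le C(k,\varepsilon)$.

The nonnegative matrix $P^\top P/(2k\Delta)$ has column sums at most $1/2$. Define
$$s=\sum_{j\ge0}\Big(\frac{P^\top P}{2k\Delta}\Big)^j\omega,\qquad r=Ps/\Delta.$$
Then $s=\omega+P^\top r/(2k)$, $\sum_vs_v\le2$, and $\sum_hr_h\le2k/\Delta$. If $h$ has children, the ratios $s_v/r_h$ over its children are at least $1/(2k)$ and sum to $\Delta$. Since $\log^2t\le t$ for $t\ge1$,
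$$\sum_vP_{hv}\log^2(s_v/r_h)\le\{1+\log^2(2k)\}\Delta.$$

For a constant $\ell$, put $\Gamma_{hv}=(1-|\log(s_v/r_h)|/\ell)_+$, with zero rows for childless $h$. In the other rows, $\Gamma_{hv}$ is the $L^2(\mathbb R)$ inner product of the normalized indicators of $[\log r_h,\log r_h+\ell]$ and $[\log s_v,\log s_v+\ell]$. Schur's bound for such multipliers gives $\|\Gamma\circ X\|\le\|X\|$ for every $X$.

Take an optimal completion $X$ and set $Y=\Gamma\circ X+(P-\Gamma\circ P)$. This is a completion. By (A.1), its second term has squared norm at most $k\{1+\log^2(2k)\}\Delta/\ell^2$, which is at most $\varepsilon^2\Delta$ for large $\ell$. Finally, $\Gamma_{hv}\ne0$ implies $\omega_v\le s_v\le e^\ell r_h$, so
$$\sum_v\omega_v\|Ye_v\|^2\le2e^\ell\sigma^2\sum_hr_h+2k\le4k^2e^\ell+2k.$$

(b) Let $N$ be the off-diagonal part of $PP^\top$. Its entries lie in $[0,\eta\Delta]$ and its row sums are at most $k\Delta$, so $(N^2)_{hh}\le k\eta\Delta^2$. Let $\Pi$ project onto the eigenspaces of $N$ with eigenvalue at most $\eta^{1/4}\Delta$. Then $\|\Pi P\|^2\le d+\eta^{1/4}\Delta$ and $(I-\Pi)_{hh}\le k\sqrt\eta$. Hence every entry of $(I-\Pi)P$ has magnitude at most $k\eta^{1/4}$. Take $Y=\Pi P+P\circ\{(I-\Pi)P\}$. Its second term has norm $o(\sqrt\Delta)$ by (A.1), and both terms have bounded columns. □

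### A.3 Proof of Proposition 2

**Step 1. Covariance of the calibrated weights.** Suppose that $L$ satisfies (5), that $o_\alpha\asymp\Delta^{-1/2}$, and that $\sum_{\beta\ne\alpha}L_{\beta\alpha}^2=O(\Delta^{-3/8})$ for all $\alpha$. We claim that (6) satisfies
$$\operatorname{Cov}(W)\preceq L^\top L+O(\Delta^{1/4})I.\tag{A.3}$$
We have $\xi_\alpha/p_\alpha=1+o_\alpha^{-1/2}z_\alpha$ and $(1-\xi_\beta)/(1-p_\beta)=1-o_\beta^{1/2}z_\beta$. Expand $W_\alpha$ in the orthonormal multilinear monomials of $z$. The linear part of $W$ is $L^\top z$. The remaining nonconstant monomials have degree at most $2k+3$ and are of two types.

- Those containing $z_\alpha$ have total squared coefficient $O(\Delta^{1/2-3/8})$. A given monomial is of this type for $O(1)$ targets $\alpha$.
- The others contain a parent of $\alpha$ and have total squared coefficient $O(\Delta^{-3/4})$. A given monomial is of this type for $O(\Delta)$ targets $\alpha$.

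Cauchy–Schwarz on each monomial bounds the covariances of the two parts by $O(\Delta^{1/8})I$ and $O(\Delta^{1/4})I$. Both are uncorrelated with the linear part, which proves (A.3).

**Step 2. An approximate contraction.** Call a unit a hub if it has more than $\sqrt\Delta$ children. Let $C$ be diagonal, with entry $c_v=2$ at hubs and $c_v=1$ elsewhere, and take $o_{v,a}=c_vu_a$. Let $\bar Y$ be $Y$ with its non-hub rows set to zero. If no $\psi$ is given, put $\psi=0$.

The positive semidefinite matrix $C^{-1/2}(\bar Y^\top\bar Y+\Delta\psi\psi^\top)C^{-1/2}$ has bounded diagonal. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $\Delta^{7/8}$. Then
$$(I-\Pi)_{vv}=O(\Delta^{-7/8}),\qquad\|\bar YC^{-1/2}\Pi\|\le\Delta^{7/16},\qquad\|\Pi C^{-1/2}\psi\|\le\Delta^{-1/16}.\tag{A.4}$$
Identify the target space with $\mathbb R^n\otimes\mathbb R^2$ and define
$$\Omega=\begin{pmatrix}-u_1&\sqrt{u_0u_1}\\\sqrt{u_0u_1}&u_1\end{pmatrix},\qquad A=\Pi C^{-1/2}\otimes I_2-\sqrt2\,\Pi\bar Y\otimes\Omega.$$
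Here $\Omega_{ba}=\sqrt{u_au_b}$ except at $(0,0)$, where there is no conflict, and $\Omega^2=u_1uI_2$. By (A.4), the cross terms in $AA^\top$ have norm $O(\Delta^{-1/16})$. Thus, in operator norm,
$$AA^\top=\Pi(C^{-1}+2u_1u\bar Y\bar Y^\top)\Pi\otimes I_2+o(1).$$
The matrix $2u_1u\bar Y\bar Y^\top$ has norm at most $1/2$ and is supported on the hubs, where $C^{-1}$ equals $1/2$. Hence $\|A\|\le1+o(1)$. Also $\|A(\psi\otimes e_a)\|=o(1)$, by (A.4) and the hypothesis on $Y\psi$.

**Step 3. Enforcing the conflicts.** Overwrite the diagonal entry of $A$ at $(v,a)$ by $c_v^{-1/2}$. Overwrite the entry for each parent $(h,b)$ of $(v,a)$ by $-\sqrt{c_hu_au_b}$. Call the result $A+E$.

By (A.4), the columns of $A-C^{-1/2}\otimes I_2$ have norm $O(\Delta^{-7/16})$. Moreover, for $h\ne v$,
$$\Pi_{hv}=O(\Delta^{-7/8}),\qquad(\Pi\bar Y)_{hv}=\bar Y_{hv}+O(\Delta^{-7/16}).$$
The entries of $E$ are therefore $O(\Delta^{-7/16})$ within a unit. Between units they are $O(\Delta^{-7/8})$ in hub rows and $O(\Delta^{-1/2})$ in other rows. Hub rows have $O(\Delta)$ nonzero entries, other rows have $O(\sqrt\Delta)$, and columns have $O(1)$. By (A.1), $\|E\|=o(1)$.

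Set $L=(A+E)D(u_0,u_1)^{-1/2}$. It satisfies (5), and its off-diagonal columns have squared norm $O(\Delta^{1/2-7/8})$. Now (A.3) gives both variance claims.

**Step 4. The hard budget.** There are at most $kn/\sqrt\Delta$ hubs, so the expected number of proposals is at most $(1+o(1))nu$. Since $nu\gtrsim\sqrt n$, Chernoff's bound shows that more than $B$ targets are proposed with probability at most $e^{-c\sqrt n}$, for some $c>0$. The weights (6) are bounded by a power of $n$. Lemma A.1 therefore enforces the budget while adding $o(1)I$ to the covariance. □

### A.4 Proof of Theorem 1

**Step 1. An allocation problem.** With $u=u_0+u_1$,
$$\min\{u_0^{-1}+u_1^{-1}:\ u_0,u_1>0,\ u\le B/n,\ 4\sigma^2u_1u\le1\}=\sigma F(B\sigma/n).\tag{A.5}$$
Indeed, for fixed $b=\sigma u$, the best choice is $u_1=\min\{u/2,1/(4\sigma^2u)\}$. The objective is then $4\sigma/b$ for $b\le1/\sqrt2$ and $16\sigma b^3/(4b^2-1)$ otherwise. It decreases until $b=\sqrt3/2$ and increases afterward.

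**Step 2. Lower bound.** A linear unbiased procedure defines a weight vector $W$ of budget $B$. Put $Q=\operatorname{Cov}(W)$. Consider maximizing $\operatorname{tr}(Q\Sigma)$ over $\Sigma\succeq0$ with trace $n$ on each arm. With two equality constraints, the extreme points have rank one (Pataki, 1998), so the maximum is attained at $xx^\top$ with $x\in K$. Semidefinite duality then gives $\lambda_0,\lambda_1\ge0$ such that $Q\preceq D(\lambda_0,\lambda_1)$ and the worst-case risk is $(\lambda_0+\lambda_1)/n$.

Put $u_a=1/(\lambda_a+1)$. Since $\mathbb EW_{v,a}=1$ and $\mathbb EW_{v,a}^2\le\lambda_a+1$, Cauchy–Schwarz gives $\mathbb P(W_{v,a}\ne0)\ge u_a$. Thus $nu\le B$.

Next, $\tilde Q=D(u_0,u_1)^{1/2}QD(u_0,u_1)^{1/2}$ lies between $0$ and $I$, so $\|\tilde Q-I/2\|\le1/2$. With the unit vector $y=(\sqrt{u_0/u},\sqrt{u_1/u})^\top$, define
$$X=-(u_1u)^{-1/2}\,(I\otimes e_1)^\top(\tilde Q-I/2)(I\otimes y),$$
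where $e_1$ selects the treated arm. Conflicting targets have covariance $-1$. Hence for every edge $hv$,
$$X_{hv}=(u_1u)^{-1/2}\sum_a\sqrt{u_1u_a}\sqrt{u_a/u}=1.$$
So $X$ is a completion and $\sigma\le1/(2\sqrt{u_1u})$. The pair $(u_0,u_1)$ is feasible in (A.5), and $\lambda_0+\lambda_1\ge\sigma F(B\sigma/n)-2$.

**Step 3. Upper bound.** For $B\ge B_1=\lceil n/(\sqrt2\sigma)\rceil$, the optimizers in (A.5) have order $\Delta^{-1/2}$. Divide them by $1+2\varepsilon$, and apply Proposition 2 with the completion from Lemma A.2(a). Then use (2) and let $\varepsilon\downarrow0$. For $B<B_1$, apply (A.2) to the design at budget $B_1$. Since $B_1\to\infty$, this gives $(4+o(1))/B$. □

### A.5 Proof of Theorem 2

A *test* is a triple of nonnegative vectors $f,g,c\in\mathbb R^{2n}$ with three properties. Every target in the support of $f$ conflicts with every target in the support of $g$. The vector $c$ has a constant value $c_a$ on arm $a$. Finally,
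$$\|f_a\|^2+\|g_a\|^2+nc_a^2\le n\qquad(a=0,1).$$
Put $t=\mathbf 1^\top f$, $t'=\mathbf 1^\top g$, and $V=4tt'/n^2+(c_0+c_1)^2/B$.

**Lemma A.3.** *Consider tests with $V\ge1/n$, where $B=o(n)$ unless $c=0$.*

*(a) We have $R_0(B)\ge(1-o(1))V$. If $c=0$, then $R_0(B)\ge V$.*

*(b) Suppose that $m\to\infty$ tests $(f^j,g^j,c)$ share $c,t,t'$, and that each target lies in the support of $O(1)$ of the vectors $f^j+g^j$. Suppose also that each nonzero $\phi\in\{\sum_jf^j,\sum_jg^j,c\}$ satisfies $nV\|\phi\|^2=o((\mathbf 1^\top\phi)^2)$. Then $R(B)\ge(1-o(1))V$.*

*Proof.* If $ss'=0$ and the vector $b$ has at most $B$ nonzero entries, then
$$(s-s'-t+t')^2+\|b-c\|^2\ge4(st'+s't-tt')+B^{-1}\{\mathbf 1^\top b-B(c_0+c_1)\}_+^2.\tag{A.6}$$
For the first terms, use $(y-y')^2\ge-4yy'$ with $y=s-t$ and $y'=s'-t'$. For the second, use Cauchy–Schwarz on the support of $b$. The right side is convex in $(s,s',b)$. It equals $(1-o(1))n^2V$ when $s$, $s'$, and $\mathbf 1^\top b$ are within factors $1+o(1)$ of $t$, $t'$, and $\mathbf 1^\top c$.

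(a) Take $x=\xi f+\xi'g+c\circ\epsilon$ with independent fair signs, and suppose first that all these tables lie in $K$. Given $S$, let $s,s',b_\alpha$ be the Fourier coefficients of $nT_S$ on $\xi,\xi',\epsilon_\alpha$. Unbiasedness gives $\mathbb Es=t$, $\mathbb Es'=t'$, and $\mathbb Eb=c$. The vector $b$ is supported on $S$. Also $T_S$ depends on at most one of $\xi,\xi'$, so $ss'=0$.

Now restrict to $\xi'=-\xi$. The coefficients of $n(T_S-\tau)$ on $\xi$ and $\epsilon$ become $s-s'-t+t'$ and $b-c$. Bessel's inequality, (A.6), and Jensen's inequality give the bound. When $c=0$, all the tables lie in $K$ and nothing is lost.

For $c\ne0$, let $\mathcal G$ be the event that the four sums $\langle f_a,\epsilon_a\rangle$ and $\langle g_a,\epsilon_a\rangle$ have magnitude at most $\sqrt{nB}+n^{2/3}$. On $\mathcal G$ we have $\|x_a\|^2\le(1+o(1))n$, so scaling the test by $1-o(1)$ puts $x$ in $K$. Conditionally on any $B$ signs, Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le\rho=8e^{-n^{1/3}/2}$. Therefore $\mathbb E[|T|^j\mathbf 1_{\mathcal G^c}]\le\rho\,\mathbb E|T|^j$ for $j=1,2$.

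We may assume that the procedure has risk at most $V=O(1)$. Since $\tau=O(1)$ on all our tables, it follows that $\mathbb ET^2=O(1)$. Thus $\mathcal G^c$ changes the average risk, and the mean of each Fourier coefficient of $T-\tau$, by $O(\rho)$. This is smaller than every power of $n$, so the argument above applies.

(b) Let $\zeta\to0$ slowly enough that $nV\|\phi\|^2/\zeta=o((\mathbf 1^\top\phi)^2)$ for the listed vectors $\phi$. Draw $x\sim N(0,\Sigma)$, where
$$\Sigma=\frac1m\sum_j(f^j-g^j)(f^j-g^j)^\top+\operatorname{diag}(c_\alpha^2)+\zeta n\sum_\phi\frac{\phi\phi^\top}{\|\phi\|^2}.$$
Each arm has trace at most $(1+3\zeta)n$, and $\|\Sigma\|=o(n)$ by (A.1). Hence $\operatorname{Var}\|x_a\|^2=o(n^2)$. After scaling by $1-o(1)$, which we suppress, $\mathbb P(x\notin K)\to0$.

Let $V_S$ be the posterior variance of $\tau$ given $x_S$. The posterior is Gaussian, so $|T_S-\tau|$ stochastically dominates $\sqrt{V_S}|Z|$ for a standard normal $Z$. For every $A>0$,
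$$\mathbb E[(T_S-\tau)^2\mathbf 1_K]\ge V_S\{\mathbb E\min(Z^2,A)-A\,\mathbb P(x\notin K)\}.$$
Thus $R(B)\ge(1-o(1))\min_SV_S$.

Write $n^2V_S=(w-\mathbf 1)^\top\Sigma(w-\mathbf 1)$ with $w$ supported on $S$. If $V_S\le V$, the last term of $\Sigma$ forces $w^\top\phi\sim\mathbf 1^\top\phi$ for each listed $\phi$. Apply (A.6) with $s=w^\top f^j$, $s'=w^\top g^j$, and $b=c\circ w$, and average over $j$. This gives $V_S\ge(1-o(1))V$. □

*Proof of Theorem 2.* Small overlap implies $\sigma\sim\sqrt\Delta$ by Lemma A.2(b) and (3). Theorem 1 gives the upper bound.

For the lower bound, take a unit $h$ and $d\sim\Delta$ of its children. Put $b=B\sqrt d/n$, and let $r$ be $4b^2-1$ clipped to $[1,2]$. Define a test by
$$f_{h,1}=\frac{\sqrt{n(r^2-1)}}r,\qquad g_{v,a}=r^{-a}\sqrt{\frac{n(r-1)}d},\qquad c_a=r^{-a}\sqrt{2-r},$$
where $v$ ranges over the chosen children and all other entries of $f,g$ vanish. Both arm constraints hold with equality, and
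$$V=\frac{\sqrt d}{n}\cdot\frac{4(r-1)(r+1)^{3/2}+(2-r)(r+1)^2/b}{r^2}=\frac{\sqrt d}nF(b).$$
If $c\ne0$, then $B\le n/\sqrt d=o(n)$. Lemma A.3(a) now bounds $R_0(B)$.

For $R(B)$, place this test at each of the $m$ given units. The overlap is bounded because a unit has at most $k$ parents. The condition on $c$ holds because $\|c\|^2\le(\mathbf 1^\top c)^2/n$ and $V\to0$. The other two vectors vanish if $r=1$. Otherwise they satisfy $\|\phi\|^2=O((\mathbf 1^\top\phi)^2/m)$, while $nV=O(\sqrt\Delta)=o(m)$. So Lemma A.3(b) applies. □

### A.6 Proof of Theorem 3

Let $h$ be the unit of degree $\Delta$, and let $s$ be the maximizer in (4). Put $\bar s=\sqrt{1-s^2}$ and $\gamma=\sqrt{\Delta+1}+\bar s\sqrt\Delta$.

**Step 1. The lower bound and its multipliers.** Let $f$ equal $s\sqrt n$ at $(h,1)$. Let $g$ equal $\sqrt{n/(\Delta+1)}$ on $(N_h\cup\{h\})\times\{0\}$ and $\bar s\sqrt{n/\Delta}$ on $N_h\times\{1\}$. Lemma A.3(a) with $c=0$ gives $R_0(n)\ge4s\gamma/n$.

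The first-order condition for $s$ is $\gamma\bar s=s^2\sqrt\Delta$. Define
$$u_0=\frac1{2s\sqrt{\Delta+1}},\qquad u_1=\frac s{2\gamma}=\frac{\bar s}{2s\sqrt\Delta},\qquad u=u_0+u_1,\qquad U=D(u_0,u_1).$$
Substitution gives
$$u_0^{-1}+u_1^{-1}=4s\gamma,\qquad4u_1(u_0+\Delta u)=1.\tag{A.7}$$
Since $s\to\sqrt3/2$, we have $u\sim\sqrt3/(2\sqrt\Delta)$. By (2), it remains to construct $W$ of budget $B$ with $\operatorname{Cov}(W)\preceq U^{-1}$ exactly.

**Step 2. A design with slack away from the hub.** Apply Lemma A.2(b) to $G-h$, with $\psi=\mathbf 1_{N_h}/\sqrt\Delta$. The entries of $P\mathbf 1_{N_h}$ are at most $\eta\Delta$ and sum to at most $k\Delta$, so $\|P\psi\|^2\le k\eta\Delta$. We obtain $\|Y\|^2\le(1-\varepsilon+o(1))\Delta$ and $\|Y\psi\|=o(\sqrt\Delta)$.

Proposition 2, with rates $(1+\varepsilon/3)u_a$, gives a weight vector $V^0$ on $G-h$ of budget $B-3$ with
$$\operatorname{Cov}(V^0)\preceq(1-\varepsilon/5)U^{-1},\qquad\operatorname{Var}\Big(\sum_{v\in N_h}V^0_{v,a}\Big)=o(\Delta^{3/2}).\tag{A.8}$$

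**Step 3. Exact calibration.** We now make both neighborhood totals equal to $\Delta$ with probability one. At least half of the units of $N_h$ have at most $4k$ neighbors in $N_h$. Since $G$ is $(k+1)$-colorable, these units contain disjoint sets $A_0,A_1$, each of size $\Theta(\Delta)$, whose union is independent. Draw $J_a$ uniformly from $A_a$, independently of each other and of $V^0$. Call $(J_0,0)$ and $(J_1,1)$ the anchors.

A target of $G-h$ is *blocked* if it conflicts with an anchor. By small overlap, each is blocked with probability $o(1)$. Targets in $A_a\times\{a\}$ are never blocked. Put
$$\chi_\alpha=\frac{\mathbf 1\{\alpha\text{ is unblocked}\}}{\mathbb P(\alpha\text{ is unblocked})}.$$
The conflict adjacency matrix $A_H$ has squared norm $O(\Delta)$, by (A.1) and the orientation of Section 5. Up to a constant, $x^\top\chi$ is a sum over blocked targets, so
$$\operatorname{Var}(x^\top\chi)=O(\Delta^{-1})\|A_H|x|\|^2=O(\|x\|^2).$$

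Let $\delta_a=\sum_{v\in N_h}\chi_{v,a}-\Delta$. It has mean zero, and only $O(1)$ of its terms are blocked in any draw. Hence $\delta_a=O(1)$. Define $\mu_{v,a}=\mathbb E[\delta_a\mathbf 1\{J_a=v\}]$. This vector is supported on targets that are never blocked, sums to zero on each arm, and has entries $O(1/\Delta)$. Set
$$V^1=(\chi+\mu)\circ V^0,\qquad\iota_a=\sum_{v\in N_h}V^1_{v,a}-\Delta,\qquad V^2=V^1-\sum_a\iota_a\,e_{(J_a,a)}.$$
Since $\mathbb E[\iota_a\mid J_0,J_1]=\delta_a$, we have $\mathbb EV^2=\mathbf 1+\mu-\mu=\mathbf 1$. The support of $V^2$ is conflict-free and has size at most $B-1$. Its totals on $N_h\times\{0\}$ and $N_h\times\{1\}$ are exactly $\Delta$.

Conditioning on the anchors gives $\operatorname{Cov}(V^1)\preceq(1-\varepsilon/5+o(1))U^{-1}$. On $N_h\times\{a\}$, the vector $\chi+\mu-\mathbf 1$ always has squared norm $o(\Delta)$. Thus (A.8) gives $\mathbb E[\iota_a^2\mid J_0,J_1]=o(\Delta^{3/2})$ uniformly, and so $\mathbb E[\iota_a^2x_{J_a,a}^2]=o(\sqrt\Delta)\|x\|^2$. By Minkowski's inequality, eventually
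$$\operatorname{Cov}(V^2)\preceq(1-\varepsilon/6)U^{-1}.\tag{A.9}$$

**Step 4. An exact design for the hub.** Consider the four classes $\{(h,1)\}$, $\{(h,0)\}$, $N_h\times\{0\}$, and $N_h\times\{1\}$. Give $\mathbb R^4$ the inner product with weights $(m_1,m_2,m_3,m_4)=(u_1,u_0,\Delta u_0,\Delta u_1)$.

Draw $\xi\sim\operatorname{Bernoulli}(p)$ and $\xi'\sim\operatorname{Bernoulli}(p')$ independently of everything else, with odds $2u_1$ and $o'$ respectively. Define
$$\theta=\mathbf 1+(\xi-p)\phi+\frac{(1-\xi)(\xi'-p')}{1-p}\phi',$$
$$\phi=\Big(\frac1p,\frac{-1}{1-p},\frac{-1}{1-p},\frac{-1}{1-p}\Big),\qquad\phi'=\Big(0,\frac1{p'},\frac1{m_3}\Big\{\frac{m_4}{1-p'}-\frac{m_2}{p'}\Big\},\frac{-1}{1-p'}\Big).$$
If $\xi=1$, only $\theta_1$ is nonzero. Otherwise $\theta_1=0$, and one of $\theta_2,\theta_4$ vanishes. So $\theta$ respects every conflict involving $h$.

The two random coefficients are centered and uncorrelated, and $\phi\perp\phi'$. The covariance operator of $\theta$ therefore has two nonzero eigenvalues. By (A.7), the first is
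$$\frac{m_1}{2u_1}+2u_1(m_2+m_3+m_4)=1.$$
The second is
$$(1+2u_1)\Big\{\frac{u_0(\Delta+1)}{\Delta\,o'}+\frac{\Delta u_1u\,o'}{u_0}-2u_1\Big\}.$$
Choose $o'$ to minimize it. Since $4(\Delta+1)u_1u=1+4u_1^2$, its value is
$$(1+2u_1)\big(\sqrt{1+4u_1^2}-2u_1\big)=\frac{1+2u_1}{\sqrt{1+4u_1^2}+2u_1}<1.$$
In particular, $\mathbb E\theta_j^2\le1+1/m_j=1+o(1)$ for $j=3,4$.

**Step 5. Combining the designs.** Regard $\theta$ as a vector on targets, equal to one outside the four classes. Extend $V^2$ by ones on the two targets of $h$. Then $W=\theta\circ V^2$ is a weight vector of budget $B$, and
$$\operatorname{Cov}(W)=\operatorname{Cov}(\theta)+\mathbb E[\operatorname{diag}(\theta)\operatorname{Cov}(V^2)\operatorname{diag}(\theta)].$$
Each term is at most $U^{-1}$. For the first this is Step 4. For the second, use (A.9), the bound on $\mathbb E\theta_j^2$, and the constancy of $V^2$ at $h$.

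The first term has range in the span of the four class indicators. The second annihilates that span, because the class totals of $V^2$ are constant. Since $U$ preserves the span, the two terms have orthogonal ranges after conjugation by $U^{1/2}$. Hence $\operatorname{Cov}(W)\preceq U^{-1}$, which proves (4).

The hypotheses persist when $\varepsilon$ decreases. Conversely, Theorem 2 gives $R_0(B)>R_0(n)$ eventually whenever $\limsup B\sqrt\Delta/n<\sqrt3/2$. This locates the saturation budget. □

### A.7 Proof of Theorem 4

**Step 1. Lower bounds.** For $B\le n/\Delta$, use the test $f=g=0$, $c=\mathbf 1$, which has $V=4/B$. Otherwise take $d\sim\Delta$ children of one unit. Let $f$ and $g$ equal $\sqrt{n/d}$ on their treated and control targets respectively, and let $c=0$. Then $V=4d/n$. Lemma A.3(a) applies to both tests.

Under the additional hypotheses, part (b) applies too. The first test has $V\to0$. For $m$ copies of the second, $\|\phi\|^2/(\mathbf 1^\top\phi)^2=O(1/(md))$, while $nV=4d$.

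**Step 2. One target per star.** The components of the star forest, including singletons, partition the targets into clusters of size at most $1/p$, where $p=1/(2\Delta+2)$. Let $J$ be the matrix indicating membership in the same cluster, so $\|J\|\le1/p$. Let $E$ be the adjacency matrix of conflicts between different clusters.

The adjacency matrix of the forest has norm at most $\sqrt\Delta$. By (A.1), that of the remaining edges has norm $o(\sqrt\Delta)$. Each conflict in $E$ arises from a path of length at most two that uses a remaining edge, so $\|E\|=o(\Delta)$. Degeneracy is at most the spectral radius, so we can orient these conflicts with at most $\|E\|$ parents per target.

Independently in each cluster, propose at most one target, each with probability $p$. Retain a proposal if none of its parents is proposed, and let $W$ be the inverse-probability weights. For a cluster $C$, put $q_{\alpha C}=p|\operatorname{pa}(\alpha)\cap C|$. Then $\sum_Cq_{\alpha C}=o(1)$ and $\mathbb EW_\alpha^2=(1+o(1))/p$.

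For distinct targets that conflict or share a cluster, $\mathbb EW_\alpha W_\beta=0$. For any other pair, lying in clusters $C_\alpha$ and $C_\beta$, independence across clusters gives
$$\mathbb EW_\alpha W_\beta=\frac1{(1-q_{\alpha C_\beta})(1-q_{\beta C_\alpha})}\prod_{C\ne C_\alpha,C_\beta}\Big\{1+\frac{p|\operatorname{pa}(\alpha)\cap\operatorname{pa}(\beta)\cap C|-q_{\alpha C}q_{\beta C}}{(1-q_{\alpha C})(1-q_{\beta C})}\Big\}.$$
The absolute deviations of the factors from one sum to $o(1)$. So $\operatorname{Cov}(W)=\operatorname{diag}(\mathbb EW_\alpha^2)-J+E'$, where $|E'|$ is entrywise at most a constant times
$$E+p(EJ+JE)+pE^2+p^2EJE.$$
This matrix has norm $o(\Delta)$, and $J\succeq0$. Hence $\operatorname{Cov}(W)\preceq(2+o(1))\Delta I$.

**Step 3. The hard budget.** The number of proposals is a sum of independent Bernoulli variables with mean at most $B_1=\lceil n/(\Delta+1)\rceil\to\infty$. Given that $\alpha$ is proposed, the support size $N$ satisfies $\mathbb E(N-B_1+1)_+\le2+\sqrt{B_1}$. Since $W_\alpha\le(1+o(1))/p$, Lemma A.1 enforces budget $B_1$ at a covariance cost of $o(\Delta)I$. Thus $R_{\rm lin}(B)\le(4+o(1))\Delta/n$ for $B\ge B_1$. Inequality (A.2) handles smaller budgets. □

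### A.8 Proof of Proposition 1

Let $r$ be the full-measurement unbiased minimax risk over tables that vanish off the star. Let $f$ equal $n^{1/q}$ at the treated center, and let $g$ equal one on the control leaves. The four tables $\pm f\pm g$ are admissible, so the proof of Lemma A.3(a) gives $r\gtrsim n^{1/q-1}$. Independent fair assignments with Horvitz–Thompson weights estimate the contribution of the isolated units with variance $O(1/n)$. Hence $R_0(n)\sim r$ and $B=o(n)$.

Fix $\zeta\in(0,1)$ and an unbiased procedure of budget $B$. Multiply any admissible table on the star by $(1-\zeta)^{1/q}$. Put independent signs of magnitude $\zeta^{1/q}$ on the $n-O(1)$ isolated targets. Every resulting table is admissible.

Averaging the estimator over the signs gives an unbiased procedure for the scaled star, whose worst-case variance is at least $(1-\zeta)^{2/q}r$. As in (A.6), the first-order Fourier coefficients in the signs add at least $(1-o(1))\zeta^{2/q}/B$. Therefore
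$$\liminf\frac{R_0(B)}{R_0(n)}\ge(1-\zeta)^{2/q}+\frac{\zeta^{2/q}}A.$$
Since $2/q<1$, the right side exceeds one for small $\zeta$. □
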